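# A SHORT PROOF OF THE GAUSSIAN NEAREST-NEIGHBOR LAW FOR A FAMILY OF FRACTAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Let $\mu$ be a nonatomic distribution on $[0,1)$ whose base $r$ digits form a stationary ergodic sequence satisfying Ibragimov's two mixing conditions, with nonzero asymptotic variance of the log likelihood. Cutler and Dawson proved that the log minimum distance from a random basepoint to an independent sample is asymptotically Gaussian when all points are drawn from a distribution absolutely continuous with respect to $\mu$. We derive this theorem, in its full generality, from Ibragimov's central limit theorem for entropy by counting $r$-adic intervals and applying the mean ergodic theorem. A short martingale proof of Ibragimov's theorem is included.

*AMS subject classifications.* Primary 60F05; secondary 62E20.

*Key words and phrases.* Nearest neighbor, entropy, fractal distribution, strong mixing, martingale approximation.

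## 1. Introduction and preliminaries.

1.1. *Introduction.* Nearest-neighbor distances are widely used to estimate the dimension of a fractal measure, and the accuracy of such estimates depends on how the log minimum distance fluctuates. Cutler and Dawson (1990) studied this question for ergodic invariant measures of the map $T(x)=rx \pmod 1$. Their main result (Theorem 2.4 of that paper) is that the fluctuations are Gaussian under two mixing conditions and a nondegeneracy condition, and that the limit is unchanged if the measure is multiplied by an arbitrary probability density. The purpose of this paper is to give a simpler proof.

The original argument begins with the central limit theorem for entropy of Ibragimov (1962), which concerns the masses of $r$-adic intervals. It extends this to centered intervals, first of $r$-adic radius and then of arbitrary radius, and reaches the minimum distance through a Skorohod representation. To allow a density, it returns to the estimates inside Ibragimov's proof, uses the mixing conditions again, and differentiates one measure with respect to the other. We know of no later proof in the same generality. Here these steps are replaced by two short lemmas. Neither uses mixing, and no limit theorem for the masses of centered intervals is needed.

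Both lemmas have antecedents. Lemma 2.1 is an instance of the principle, due to Eagleson (1976) and developed by Zweimüller (2007), that limit laws over an ergodic transformation survive an absolutely continuous change of measure. Lemma 2.2 is a spatial analogue of the comparison between the waiting time for a word and its probability [see Kontoyiannis (1998) and Wyner (1999)]. Its division of intervals into likely and unlikely ones is familiar from source coding [Han (2003)], and its bound for empty intervals is standard in nearest-neighbor theory [Györfi, Kohler, Krzyżak and Walk (2002)]. Covering a ball by three adjacent intervals is a device also used by Cutler and Dawson. What we add is a direct comparison of the minimum distance under the sampling measure with the interval masses of the *invariant* measure. For related work under different hypotheses, see Leplaideur and Saussol (2009) on the masses of balls under Gibbs measures and Haydn (2009) on the central limit theorem for entropy.

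1.2. *The log minimum distance.* For a sample $X_1,X_2,\dots$ and a basepoint $x$ in $[0,1)$, put

$$\rho_n(x)=\min_{1\le i\le n}|X_i-x|.$$

Suppose the sample is i.i.d. from a measure whose local dimension at $x$ exists as a limit and equals $\alpha>0$. Then $\log\rho_n(x)/\log(1/n)\to1/\alpha$ almost surely [Cutler and Dawson (1989)]. This explains the centering used below, but it plays no part in the proofs.

1.3. *The family of measures.* Fix an integer $r\ge2$. Let $\{Z_j\}_{j\in\mathbb Z}$ be a stationary ergodic sequence with values in $\{0,\dots,r-1\}$ and distribution $P$, under which every prescribed value of $(Z_1,Z_2,\dots)$ has probability 0. Let $\mu$ be the distribution of $\sum_{j\ge1}Z_jr^{-j}$. Then $\mu$ is nonatomic, and it is invariant and ergodic for $T$.

We write $P(Z_1,\dots,Z_m)$ for the probability of the observed word and use the same convention for conditional probabilities. Define

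$$H_j=\log P(Z_j\mid Z_{j-1},Z_{j-2},\dots),\qquad h=-E(H_0),\qquad \alpha=h/\log r,$$

$$\sigma^2=\operatorname{Var}(H_0)+2\sum_{j=1}^\infty\operatorname{Cov}(H_0,H_j).$$

Thus $h$ is the entropy of the sequence and $\alpha$ is the dimension of $\mu$. Since $H_0\le0$, the condition $\sigma^2\neq0$ forces $h>0$.

An *$m$-cell* is an interval $[kr^{-m},(k+1)r^{-m})$ with $k\in\{0,\dots,r^m-1\}$. Let $C_m(x)$ be the $m$-cell containing $x$, and set

$$J_m(x)=-\log\mu(C_m(x)),\qquad W_m=m^{-1/2}(J_m-mh).\tag{1.3.1}$$

Under $\mu$, the variable $J_m$ is distributed as $-\log P(Z_1,\dots,Z_m)$.

1.4. *Summary of results.* Throughout, $\nu\ll\mu$ is a probability measure, $f=d\nu/d\mu$, and $X,X_1,X_2,\dots$ are i.i.d. from $\nu$ with joint distribution $P_0$. Let

$$L_n(X)=(\log n)^{1/2}(\log r)^{1/2}\left\{\frac{\log\rho_n(X)}{\log(1/n)}-\frac1\alpha\right\}.\tag{1.4.1}$$

Theorem 2.2 states that $L_n(X)\to_{\mathscr D}N(0,\sigma^2/\alpha^3)$ if the mixing conditions (2.1) and (2.2) hold and $\sigma^2\ne0$. This is the theorem of Cutler and Dawson, with the same hypotheses. Their separate results for $\sigma^2=0$ are not considered here.

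A reader who accepts Ibragimov's theorem, as the original proof does, needs only Section 2. In Section 3 we prove that theorem as well, from the martingale central limit theorem and the standard covariance inequality for mixing sequences.

## 2. The Gaussian case ($\sigma^2\ne0$).

Write $\mathscr F_a^b=\sigma(Z_j:a\le j\le b)$, and define

$$\beta(k)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathscr F_{-\infty}^0,\ B\in\mathscr F_k^\infty\},$$

$$\theta(k)=\max_{0\le i<r}E\big|P([Z_0=i]\mid\mathscr F_{-\infty}^{-1})-P([Z_0=i]\mid\mathscr F_{-k}^{-1})\big|.$$

The mixing conditions are

$$\sum_{k=1}^\infty\beta(k)^{1-\delta}<\infty\quad\text{for some }\delta>0,\tag{2.1}$$

$$\sum_{k=1}^\infty\theta(k)^{1/2-\varepsilon}<\infty\quad\text{for some }\varepsilon>0.\tag{2.2}$$

Both coefficients are at most 1, so we may take $\delta<1$ and $\varepsilon<1/2$.

**THEOREM 2.1** (Ibragimov). *If* (2.1) *and* (2.2) *hold, then the series defining $\sigma^2$ converges absolutely, and $W_m\to_{\mathscr D}N(0,\sigma^2)$ under $\mu$.*

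PROOF. See Ibragimov (1962), Theorem 2.6, or Section 3 below. □

Our first lemma carries this limit from $\mu$ to $\nu$. Note that $W_m$ is still defined in terms of $\mu$.

**LEMMA 2.1.** *If $W_m\to_{\mathscr D}N(0,\sigma^2)$ under $\mu$, then the same is true under $\nu$.*

PROOF. The cell $C_{m+1}(x)$ lies in both $C_m(x)$ and $T^{-1}C_m(Tx)$. By invariance, $J_{m+1}-J_m$ and $J_{m+1}-J_m\circ T$ are therefore nonnegative and have the same $\mu$-integral. That integral is the conditional entropy of $Z_{m+1}$ given $Z_1,\dots,Z_m$, which is at most $\log r$. Hence

$$\int|W_m\circ T-W_m|\,d\mu\le 2m^{-1/2}\log r.$$

Fix a real $t$ and let $g_m=\exp(\mathrm itW_m)$. For each fixed $j$, the functions $g_m\circ T^j-g_m$ are bounded by 2 and tend to 0 in $\mu$-measure. Invariance and dominated convergence give

$$\int g_m\,d\nu=\int(g_m\circ T^j)(f\circ T^j)\,d\mu=\int g_m\,(f\circ T^j)\,d\mu+o(1).$$

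Averaging over $0\le j<k$, we find

$$\limsup_{m\to\infty}\left|\int g_m\,d\nu-\int g_m\,d\mu\right|\le\int\left|\frac1k\sum_{j=0}^{k-1}f\circ T^j-1\right|d\mu.$$

The right side tends to 0 as $k\to\infty$ by the mean ergodic theorem in $L^1(\mu)$. Thus the characteristic functions of $W_m$ under $\mu$ and $\nu$ have the same limit. □

The second lemma makes precise the idea that $\rho_n(X)$ exceeds $r^{-m}$ when the cell of $X$ has $\mu$-mass below $1/n$.

**LEMMA 2.2.** *For all integers $m,n\ge1$ and all $K\ge1$,*

$$P_0([\rho_n(X)>r^{-m}])\le\nu([J_m>\log(n/K)])+1/K,\tag{2.3}$$

$$P_0([\rho_n(X)>r^{-m}])\ge\nu([J_m\ge\log(nK^2)])-\nu([f>K])-3/K.\tag{2.4}$$

PROOF. The set $[J_m\le\log(n/K)]$ is the union of the $m$-cells with $\mu$-mass at least $K/n$, and there are at most $n/K$ of these. If $X$ lies in such a cell $C$ and $\rho_n(X)>r^{-m}$, then $C$ contains none of $X_1,\dots,X_n$. For each $C$ this has probability at most

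$$\nu(C)(1-\nu(C))^n\le\nu(C)e^{-n\nu(C)}\le1/n.$$

Summing over these cells proves (2.3).

Now let $B=[J_m\ge\log(nK^2)]\cap[f\le K]$. Any $m$-cell $C$ that meets $B$ satisfies $\nu(B\cap C)\le K\mu(C)\le1/(nK)$. Whatever the values of $X_1,\dots,X_n$, the points within distance $r^{-m}$ of them are covered by at most $3n$ of the $m$-cells. Since $X$ is independent of the sample,

$$P_0([X\in B,\ \rho_n(X)\le r^{-m}])\le 3n/(nK)=3/K.$$

Hence $P_0([\rho_n(X)>r^{-m}])\ge\nu(B)-3/K$, which gives (2.4). □

The main theorem follows by choosing $m$.

**THEOREM 2.2** (Cutler and Dawson). *Let $\mu$ be as in Section* 1.3, *and assume* (2.1), (2.2) *and $\sigma^2\neq0$. For every probability measure $\nu\ll\mu$, if $X,X_1,X_2,\dots$ are i.i.d. from $\nu$, then*

$$L_n(X)\to_{\mathscr D}N(0,\sigma^2/\alpha^3)\quad\text{as }n\to\infty.$$

PROOF. Fix a real $y$. By (1.4.1),

$$[L_n(X)<y]=[\rho_n(X)>r^{-t_n}],\qquad\text{where } t_n=\frac{\log n}{h}+\frac{y(\log n)^{1/2}}{(\log r)^{3/2}}.$$

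Let $m=m(n)$ be either of the sequences $\lfloor t_n\rfloor$ and $\lceil t_n\rceil$. Then $m\sim(\log n)/h$, and for every constant $c$,

$$m^{-1/2}(\log n+c-mh)\to-\alpha^{3/2}y.$$

By Theorem 2.1 and Lemma 2.1, for fixed $K$ the first terms on the right of (2.3) and (2.4) both tend to $\Phi(\alpha^{3/2}y/\sigma)$, where $\Phi$ is the standard normal distribution function. Letting $n\to\infty$ and then $K\to\infty$, we get

$$P_0([\rho_n(X)>r^{-m}])\to\Phi(\alpha^{3/2}y/\sigma).$$

Since $r^{-\lceil t_n\rceil}\le r^{-t_n}\le r^{-\lfloor t_n\rfloor}$, the probability $P_0([L_n(X)<y])$ has the same limit. □

The mixing conditions entered only through Theorem 2.1. The conclusion therefore holds for any $\mu$ in Section 1.3 for which $h>0$ and $W_m$ has a nondegenerate centered Gaussian limit under $\mu$, with $\sigma^2$ taken to be the variance of that limit.

## 3. The central limit theorem for entropy.

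Here we assume (2.1) and (2.2) and prove Theorem 2.1. The methods are known. The replacement of the log likelihood by $\sum H_j$ is Ibragimov's. The martingale approximation is that of Gordin (1969), in the form given by Hannan (1973) and Heyde (1974), and the decay rate used to justify it is that of McLeish (1975).

Norms are taken with respect to $P$. We use two classical facts.

(A) *If $s>2$, $V$ is $\mathscr F_{-\infty}^j$-measurable and $Y$ is $\mathscr F_{j+k}^\infty$-measurable, with $V,Y\in L^s$, then*

$$|\operatorname{Cov}(V,Y)|\le8\beta(k)^{1-2/s}\|V\|_s\|Y\|_s.$$

This is Davydov's inequality [Hall and Heyde (1980), Corollary A.2].

(B) *If $\{\eta_i\}$ is a stationary ergodic sequence of square-integrable martingale differences, then $m^{-1/2}\sum_{i=1}^m\eta_i\to_{\mathscr D}N(0,E\eta_0^2)$* [Billingsley (1968), Theorem 23.1].

For $k\ge0$, let $H_j^{(k)}=\log P(Z_j\mid Z_{j-1},\dots,Z_{j-k})$, with no conditioning when $k=0$.

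**LEMMA 3.1.** *All moments of $H_0$ are finite, and $\sum_{k\ge0}\|H_0-H_0^{(k)}\|_2<\infty$.*

PROOF. Let $p_i$ and $q_i$ be the conditional probabilities of $[Z_0=i]$ given $\mathscr F_{-\infty}^{-1}$ and $\mathscr F_{-k}^{-1}$, respectively. For $s>0$,

$$E|H_0|^s=\sum_iE(p_i|\log p_i|^s)\le r\sup_{0<p\le1}p|\log p|^s<\infty,$$

and the same bound holds for $H_0^{(k)}$. So each moment of $D=|H_0-H_0^{(k)}|$ is bounded uniformly in $k$.

Put $U=1-e^{-D}$. On $[Z_0=i]$ we have $U=|p_i-q_i|/\max(p_i,q_i)$, so conditioning on $\mathscr F_{-\infty}^{-1}$ gives $EU\le\sum_iE|p_i-q_i|\le r\theta(k)$. Also $0\le U\le1$ and $D\le(1+D)U$. By Hölder's inequality,

$$ED^2\le E\big((1+D)^2U^{1-2\varepsilon}\big)\le\big(E(1+D)^{1/\varepsilon}\big)^{2\varepsilon}(r\theta(k))^{1-2\varepsilon}.$$

Thus $\|D\|_2=O(\theta(k)^{1/2-\varepsilon})$, which is summable by (2.2). □

Set $\xi_j=-H_j-h$, and define mutually orthogonal projections on $L^2$ by

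$$\Pi_jY=E(Y\mid\mathscr F_{-\infty}^j)-E(Y\mid\mathscr F_{-\infty}^{j-1}).$$

For $j\ge0$, let $b_j=\|\Pi_{-j}\xi_0\|_2$. By stationarity, $\|\Pi_i\xi_{i+j}\|_2=b_j$ for every $i$.

**LEMMA 3.2.** *We have $\xi_i=\sum_{j\ge0}\Pi_{i-j}\xi_i$ in $L^2$, and $\sum_{j\ge0}b_j<\infty$.*

PROOF. Let $Y_k=E(\xi_0\mid\mathscr F_{-k}^0)$. The numbers $\|\xi_0-Y_k\|_2$ are nonincreasing and are bounded by $\|H_0-H_0^{(k)}\|_2$. A nonincreasing summable sequence is $O(1/k)$, so Lemma 3.1 and (2.1) give

$$\|\xi_0-Y_k\|_2=O(1/k),\qquad\beta(k)^{1-\delta}=O(1/k).$$

Apply (A) with $s=4/\delta$ to $V_k=E(Y_k\mid\mathscr F_{-\infty}^{-2k})$ and $Y_k$. Since $1-\delta/2\ge(1-\delta)(1+\delta/2)$,

$$\|V_k\|_2^2=\operatorname{Cov}(V_k,Y_k)\le8\beta(k)^{1-\delta/2}\|\xi_0\|_s^2=O(k^{-1-\delta/2}).$$

The sequence $a_k=\|E(\xi_0\mid\mathscr F_{-\infty}^{-k})\|_2$ is nonincreasing, and $a_{2k}\le\|\xi_0-Y_k\|_2+\|V_k\|_2$. Therefore $a_k=O(k^{-1/2-\delta/4})$.

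In particular $a_k\to0$. This yields the expansion of $\xi_i$ by telescoping, and it shows that $\sum_{j\ge k}b_j^2=a_k^2$. By the Cauchy–Schwarz inequality,

$$\sum_{k\le j<2k}b_j\le k^{1/2}a_k=O(k^{-\delta/4}).$$

Summing over $k=1,2,4,\dots$ completes the proof. □

PROOF OF THEOREM 2.1. By Lemma 3.2, the series $\eta_i=\sum_{j\ge0}\Pi_i\xi_{i+j}$ converge in $L^2$ and define a stationary ergodic sequence of martingale differences. For $k\ge0$, orthogonality and stationarity give

$$\operatorname{Cov}(H_0,H_k)=E(\xi_0\xi_k)=\sum_{j\ge0}E(\Pi_0\xi_j\cdot\Pi_0\xi_{j+k}).$$

The terms are bounded in absolute value by $b_jb_{j+k}$. Hence the series for $\sigma^2$ converges absolutely, and expanding the square of $\eta_0$ shows that $E\eta_0^2=\sigma^2$.

Next, Lemma 3.2 gives

$$\sum_{i=1}^m(\xi_i-\eta_i)=\sum_{j\ge0}\left(\sum_{i=1-j}^{m-j}\Pi_i\xi_{i+j}-\sum_{i=1}^m\Pi_i\xi_{i+j}\right).$$

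After cancellation, the $j$th bracket consists of $2\min(j,m)$ orthogonal terms, each of norm $b_j$. By dominated convergence,

$$m^{-1/2}\left\|\sum_{i=1}^m(\xi_i-\eta_i)\right\|_2\le\sum_{j\ge0}b_j\,\big(2\min(j/m,1)\big)^{1/2}\to0.\tag{3.1}$$

Finally, $\log P(Z_1,\dots,Z_m)=\sum_{i=1}^mH_i^{(i-1)}$, so Lemma 3.1 gives

$$\left\|-\log P(Z_1,\dots,Z_m)-mh-\sum_{i=1}^m\xi_i\right\|_2\le\sum_{k\ge0}\|H_0-H_0^{(k)}\|_2<\infty.\tag{3.2}$$

The theorem follows from (B), (3.1) and (3.2). □
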